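# Distributed Robust Regression with Few Labels per Node

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Hu and Wu (2020) showed that, given enough unlabeled data, a distributed minimum error entropy (MEE) algorithm keeps the optimal learning rate when each computing node holds only $O(1)$ labels. Their theorem assumes exponential moments, whereas MEE is meant for heavy-tailed noise. We ask how many labels a node needs when the noise is independent of the input and has only a moment of order $\alpha>0$. For targets of Hölder smoothness $\beta\ge1$ on a torus of dimension $d\ge2$, with $n$ labels in total and $m$ per node, the best squared error achievable by averaging local outputs is, up to logarithmic factors,
$$n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\alpha m}{\alpha m+2}}.$$
Thus $m$ labels with $\alpha$ moments are worth one label with $\alpha m$ moments, and the exponent of pooled learning is attainable if and only if $\alpha m\ge 2\beta/(\beta+d)$. The lower bound holds for every local algorithm and any amount of unlabeled data. The upper bound is attained by an explicit rule that clips all labels of a node at the smallest absolute label on that node. In contrast, semi-supervised distributed MEE with unlimited unlabeled data loses a power of $n$ for every $\alpha<2$ and every $m$.

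**Keywords:** distributed method, semi-supervised data, heavy-tailed noise, minimum error entropy, minimax rate

## 1. Introduction

The MEE principle is an alternative to least squares for data with outliers or heavy tails (Principe, 2010). It compares residuals in pairs and learns the regression function up to an additive constant, so its target makes sense even when the noise has no mean.

Distributed kernel methods train one estimator on each node and average the outputs (Zhang et al., 2015). Unlabeled data allow more nodes to be used (Chang et al., 2017; Lin and Zhou, 2018). For distributed MEE (DMEE), Guo et al. (2020) proved that four labels per node suffice once the unlabeled sample is large. This matters when many owners each hold a few labeled records that cannot be pooled.

That theorem requires light tails. It is therefore natural to ask whether robustness is compatible with having so few labels on a node. A robust method damps large labels, and damping shrinks the signal by a factor that depends on the unknown noise distribution. A large node can correct for this factor. A node with four labels cannot estimate it, and averaging does not remove an error shared by all nodes.

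This paper makes three contributions. First, we prove a lower bound for all averaging rules, which shows that no fixed number of labels per node suffices for all polynomial tails. Second, we construct a rule that matches the bound, and so determine exactly how many labels a node needs. Third, we identify the limit of semi-supervised DMEE as the unlabeled sample grows, and show that its rate does not improve with the number of labels per node.

Section 2 states the results and Section 3 compares them with earlier work. Upper bounds are proved in Section 4 and lower bounds in Section 5.

## 2. Background and main results

Consider the model $Y=g^*(X)+\epsilon$, where $X$ has distribution $\rho_{\mathcal X}$ on $\mathcal X$. For some $\alpha>0$ we assume that
$$\epsilon \text{ is independent of } X,\qquad \mathbb E|\epsilon|^\alpha\le1. \tag{1}$$
No symmetry, centering or density is required. As in Guo et al. (2020), the target is $f_\rho(x,u)=g^*(x)-g^*(u)$, and errors are measured in the norm $\|\cdot\|_\rho$ of $L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$. A sample $D$ of $n=km$ independent labeled points is split into subsets $D_1,\dots,D_k$ of size $m$. Throughout, $m$ is fixed and $k\ge2$.

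**Definition 2.1** *An averaging rule is an estimator*
$$\bar f=\frac1k\sum_{l=1}^kA_l(D_l,\Xi),$$
*where the $A_l$ are arbitrary measurable maps into $L^2(\rho_{\mathcal X}\times\rho_{\mathcal X})$ and may depend on $\rho_{\mathcal X}$. The side information $\Xi$ is independent of $D$, and its distribution does not depend on $g^*$ or on the noise. For a class $\mathcal G$ of functions, set*
$$\mathcal R_{m,\alpha}(n,\mathcal G)=\inf_{\bar f}\ \sup\ \mathbb E\|\bar f-f_\rho\|_\rho^2,$$
*with the infimum over averaging rules and the supremum over $g^*\in\mathcal G$ and noise satisfying (1).*

The variable $\Xi$ may contain any amount of shared or private unlabeled data. Both supervised and semi-supervised DMEE are averaging rules. Below, $c$ and $C$ denote positive constants independent of $k$, $g^*$ and the noise distribution.

### 2.1. A lower bound for all averaging rules

**Theorem 2.2** *Let $(\mathcal X,\rho_{\mathcal X})$ be arbitrary. Suppose $\mathcal G$ contains $0$ and a function $g_0$ with $|g_0|\le1$ that is not almost surely constant. Then*
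$$\mathcal R_{m,\alpha}(n,\mathcal G)\ge c\,n^{-\frac{2\alpha m}{\alpha m+2}}.$$

In particular, for any such class with regularity index $r$ and capacity index $s$, the squared error $n^{-2r/(2r+s)}$ of Guo et al. (2020) is out of reach when $\alpha m<2r/(r+s)$.

### 2.2. Convergence of the self-clipped rule

From now on $\mathcal X=(\mathbb R/\mathbb Z)^d$, and $\rho_{\mathcal X}$ has a density $q$ with $c_0\le q\le1/c_0$. For $\beta\ge1$, the space $C^\beta$ consists of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. Let $\mathcal G_\beta$ be its unit ball, so that $|g|\le1$ for $g\in\mathcal G_\beta$.

The rule transforms the labels $y=(y_1,\dots,y_m)$ of a node by
$$M(y)=\min_{p}|y_p|,\qquad V_i^b(y)=\operatorname{sgn}(y_i)\min\{M(y),b\}. \tag{2}$$
To see why, take $b=\infty$ and suppose all $m$ labels were observed at the same input. The clipped labels are large only when all $m$ labels are large, so their tail exponent is $\alpha m$. Moreover, $\partial V_i^\infty/\partial y_i$ is the indicator that $|y_i|$ is the smallest. For continuous noise its mean is $1/m$, whatever the distribution. The shrinkage factor is therefore known, and differentiating in the input recovers $\nabla g^*$. Since actual inputs do not coincide, we use products of kernels to extrapolate to coinciding inputs.

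Let $\zeta$ have $m$ independent coordinates with a common $C^\infty$ density supported in $[-1,1]$, and put $U^b(y)=\mathbb E V^b(y+\zeta)$. Fix an even $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. Set $\chi_0=\chi$ and $\chi_j(\xi)=\chi(2^{-j}\xi)-\chi(2^{1-j}\xi)$ for $j\ge1$. Define
$$W_j(x)=\sum_{\nu\in\mathbb Z^d}\chi_j(\nu)e^{2\pi\mathrm i\nu\cdot x},\qquad P_j\phi=W_j*\phi .$$
For $\mathbf j=(j_1,\dots,j_m)\in\mathbb N_0^m$, write $|\mathbf j|=\sum_pj_p$ and
$$Z_{\mathbf j,i}(x)=\nabla W_{j_i}(x-x_i)\prod_{p\ne i}W_{j_p}(x-x_p).$$
For a vector field $v$, let $\mathcal Sv$ be the function with integral zero and Fourier coefficients $\nu\cdot\hat v(\nu)/(2\pi\mathrm i|\nu|^2)$, $\nu\ne0$. With $\|\cdot\|_2$ the Lebesgue $L^2$ norm,
$$\mathcal S\nabla\phi=\phi-\int\phi\,dx,\qquad\|\mathcal Sv\|_2\le\|v\|_2. \tag{3}$$

**Definition 2.3** *Given an integer $J$ and levels $b_{\mathbf j}\ge1$, a node with data $D_l=\{(x_i,y_i)\}_{i=1}^m$ computes*
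$$g_{D_l}=\frac1{q(x_1)\cdots q(x_m)}\sum_{|\mathbf j|\le J}\sum_{i=1}^mU_i^{b_{\mathbf j}}(y)\,\mathcal SZ_{\mathbf j,i}. \tag{4}$$
*The self-clipped rule is $\bar f(x,u)=\frac1k\sum_l[g_{D_l}(x)-g_{D_l}(u)]$.*

To choose the parameters, let
$$\mu_*=\frac{2\beta}{\beta+d},\qquad\mu=\min\{\alpha m,\mu_*\}<2.$$
If $\mu<\mu_*$, fix $\gamma$ with $d\mu/(2-\mu)<\gamma<\beta$. Otherwise let $\gamma=\beta$. Put $d'=\gamma(2-\mu)/\mu$, so that $d'>d$ in the first case and $d'=d$ in the second. Take
$$J=\left\lceil\frac{\log_2k}{2\gamma+d'}\right\rceil,\qquad b_{\mathbf j}=2^{\gamma(J-|\mathbf j|)/\mu}. \tag{5}$$

**Theorem 2.4** *Let $d\ge2$, $\beta\ge1$ and $g^*\in\mathcal G_\beta$, and assume (1). The self-clipped rule with parameters (5) satisfies*
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le C\begin{cases}n^{-\frac{2\alpha m}{\alpha m+2}},&\text{for }\alpha m<\mu_*,\\[2pt] n^{-\frac{2\beta}{2\beta+d}}(\log n)^{2m+1},&\text{for }\alpha m\ge\mu_*.\end{cases}$$
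*The bound remains true if each node has its own noise distribution satisfying (1). If $q$ is Lipschitz but unknown, it may be replaced by a histogram built from $k^{d+1}$ unlabeled points on each node.*

**Corollary 2.5** *For $d\ge2$, $\beta\ge1$, $\alpha>0$ and $m\ge1$,*
$$\lim_{k\to\infty}\frac{-\log\mathcal R_{m,\alpha}(n,\mathcal G_\beta)}{\log n}=\min\left\{\frac{2\beta}{2\beta+d},\ \frac{2\alpha m}{\alpha m+2}\right\}.$$
*Hence averaging attains the exponent $2\beta/(2\beta+d)$ of pooled learning if and only if*
$$m\ge m_*:=\left\lceil\frac{2\beta}{\alpha(\beta+d)}\right\rceil .$$

### 2.3. Convergence of DMEE with semi-supervised data

We recall the algorithm of Guo et al. (2020) with the Gaussian window. Let $W$ be a Mercer kernel on $\mathcal X$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space of
$$K((x,u),(x',u'))=W(x,x')+W(u,u')-W(x,u')-W(u,x').$$
Denote the integral operator of $K$ by $L_K$. A node adds $(\tau-1)m$ unlabeled points with labels $y_i^*=0$ and rescales its true labels to $y_i^*=\tau y_i$. It outputs a minimizer over $\mathcal H_K$ of
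$$\frac1{(\tau m)^2}\sum_{i,p=1}^{\tau m}\ell_h\big(f(x_i,x_p)-y_i^*+y_p^*\big)+\lambda\|f\|_K^2,\qquad\ell_h(t)=h^2(1-e^{-t^2/h^2}). \tag{6}$$

**Proposition 2.6** *Fix $b,\lambda>0$ and the labeled data, and let $h=b\tau$. As $\tau\to\infty$, almost surely every choice of minimizers of (6) converges in $\mathcal H_K$ to*
$$(L_K+\lambda I)^{-1}\frac2m\sum_{i=1}^m\psi_b(y_i)\int K_{(x_i,u)}\,d\rho_{\mathcal X}(u),\qquad\psi_b(y)=ye^{-y^2/b^2}. \tag{7}$$

The average $\bar f_{b,\lambda}$ of these limits is additive over the $n$ labeled points. It does not depend on how they were divided among nodes.

**Theorem 2.7** *Let $0<\alpha<2$, let $\rho_{\mathcal X}$ be uniform, and let $W$ be translation invariant. There is $c>0$, independent of $W$, $b$, $\lambda$ and $m$, such that*
$$\sup\ \mathbb E\|\bar f_{b,\lambda}-f_\rho\|_\rho^2\ge c\,n^{-\frac{2}{1+2/\alpha+d/\beta}},$$
*where the supremum is over $g^*\in\mathcal G_\beta$ and noise satisfying (1).*

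## 3. Discussion and comparison with related work

Write a squared error as $n^{-2/(2+\omega)}$. Corollary 2.5 and Theorem 2.7 give
$$\omega_{\rm optimal}=\max\Big\{\frac d\beta,\ \frac2{\alpha m}-1\Big\},\qquad\omega_{\rm DMEE}\ge\frac d\beta+\Big(\frac2\alpha-1\Big).$$
The self-clipped rule gains in two ways. Varying the clipping level with the frequency turns the sum into a maximum, and letting the labels clip one another turns $\alpha$ into $\alpha m$. For $d=\beta=2$ and $\alpha=1/4$, the exponents of $1/n$ are as follows.

| Labels per node | 1 | 2 | 3 | 4 or more |
|---|---|---|---|---|
| Best averaging rule | 2/9 | 2/5 | 6/11 | 2/3 |
| Limit of DMEE, at most | 1/5 | 1/5 | 1/5 | 1/5 |

Since $\mu_*<2$, two labels per node suffice at every smoothness level when the noise has a finite mean, or even Cauchy tails. The four labels of Guo et al. (2020) suffice at every smoothness level exactly when $\alpha\ge1/2$. Once $m\ge m_*$, the parameters (5) do not depend on $\alpha$.

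The closest results are the semi-supervised bounds of Chang et al. (2017), Lin and Zhou (2018), Wang and Hu (2018) and Guo et al. (2020). They concern bounded or light-tailed outputs. The recent analysis of distributed robust gradient descent by Meng et al. (2026) also assumes bounded outputs, and its local sample size grows with $n$. Heavy tails have been treated by local medians of pooled data (Brown et al., 2008), by robust merging at the server (Minsker and Strawn, 2017), and by repeated communication (Luo et al., 2021). Rosenblatt and Nadler (2016) quantify the bias of averaged empirical risk minimizers. We know of no earlier bound that determines how the tails of the noise trade against a fixed local sample size, over all local algorithms.

Several ingredients are classical. Clipping goes back to Huber (1964), and order statistics are known to have more moments than individual observations (Sen, 1959). The index set in (4) is the hyperbolic cross of Smolyak (1963), and the allocation (5) resembles multilevel Monte Carlo (Giles, 2008). Products of projection kernels are used to estimate nonlinear functionals by Kerkyacharian and Picard (1996) and Robins et al. (2008). Lemma A.1 is a form of the paralinearization of Bony (1981). The lower bound combines the polynomial structure of expectations (Halmos, 1946) with the inequality of Chapman and Robbins (1951).

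The results have the following limits. Theorem 2.2 concerns averaging, and does not restrict a server that processes the outputs nonlinearly. Theorem 2.4 covers Hölder balls, not general source conditions, and we do not know whether its logarithmic factor is needed. For $d=1$, Remark 4.4 places the required number of labels between $m_*$ and $2m_*-1$, and the exact value remains open.

## 4. Estimates for the self-clipped rule

In this section $g=g^*$, and $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_m)$ is the noise vector of one node.

### 4.1. Bounds on the clipped labels

Define $\Phi^b(t)=\mathbb EU^b(t+\boldsymbol\epsilon)$ for $t\in\mathbb R^m$. Call a map $\Phi:\mathbb R^m\to\mathbb R^m$ *equivariant* if permuting its arguments permutes its components in the same way. The map $V^b$ is equivariant, and so is $\Phi^b$.

Put $L=\lceil\beta\rceil+1$. Let $[\Phi]$ be the largest supremum norm on $[-2,2]^m$ of a partial derivative of a component of $\Phi$, of order between $1$ and $m(L+1)+1$.

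**Lemma 4.1** *For $1\le b\le B$ and $t\in[-2,2]^m$,*
$$[\Phi^B]\le C,\qquad[\Phi^B-\Phi^b]\le Cb^{-\mu},$$
$$|1-\operatorname{div}\Phi^b(t)|\le Cb^{-\mu},\qquad\mathbb E\,U_i^b(t+\boldsymbol\epsilon)^2\le Cb^{2-\mu}.$$

**Proof.** For $z\in[-1,1]^m$ we have $M(t+\boldsymbol\epsilon+z)\le M':=M(\boldsymbol\epsilon)+3$. Independence and Markov's inequality give $\mathbb P(M(\boldsymbol\epsilon)\ge u)\le u^{-\alpha m}\le u^{-\mu}$ for $u\ge1$. Therefore
$$\mathbb P(M'\ge u)\le(4/u)^\mu\quad\text{for all }u>0. \tag{8}$$

The value $V_i^b(y)$ is $y_i$ clipped at the level $\min\{b,\min_{p\ne i}|y_p|\}$. Hence $V_i^b$ is $1$-Lipschitz for the maximum norm. In any derivative of $\Phi^B$, let one differentiation act on $V^B$ and move the others onto the density of $\zeta$. This proves the first bound. The second follows in the same way from (8), because the gradient of $V^B-V^b$ vanishes on $\{M<b\}$.

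Almost everywhere, $\partial_iV_i^b(y)=\mathbf 1\{|y_i|=M(y)<b\}$ and the minimum is attained only once. Thus
$$\operatorname{div}V^b=\mathbf 1\{M<b\}\quad\text{almost everywhere}.$$
Since $\boldsymbol\epsilon+\zeta$ has a density, $1-\operatorname{div}\Phi^b(t)=\mathbb P(M(t+\boldsymbol\epsilon+\zeta)\ge b)$, and (8) gives the third bound. The last follows by integrating (8), since $|U_i^b(t+\boldsymbol\epsilon)|\le\min\{M',b\}$ and $\mu<2$. ■

### 4.2. An error decomposition

For a smooth equivariant map $\Phi$, define the vector field
$$\Gamma_{\mathbf j}\Phi(x)=\sum_{i=1}^m\int_{\mathcal X^m}\Phi_i\big(g(x_1),\dots,g(x_m)\big)Z_{\mathbf j,i}(x)\,dx_1\cdots dx_m .$$
Conditioning on the inputs in (4) gives
$$\mathbb Eg_{D_l}=\sum_{|\mathbf j|\le J}\mathcal S\Gamma_{\mathbf j}\Phi^{b_{\mathbf j}}. \tag{9}$$
The next proposition shows that, because of equivariance, the derivative in $Z_{\mathbf j,i}$ costs no smoothness.

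**Proposition 4.2** *For every smooth equivariant $\Phi$,*
$$\|\mathcal S\Gamma_{\mathbf j}\Phi\|_2\le C[\Phi]\,2^{-\beta|\mathbf j|}, \tag{10}$$
*and*
$$\sum_{\mathbf j\in\mathbb N_0^m}\mathcal S\Gamma_{\mathbf j}\Phi=\mathcal S\big((\operatorname{div}\Phi)(g,\dots,g)\,\nabla g\big). \tag{11}$$

**Proof.** Subtracting $\Phi(0)$ preserves equivariance and leaves $\Gamma_{\mathbf j}\Phi$ unchanged, because $\int\nabla W_j=0$. So assume $\Phi(0)=0$.

Multiply $\Phi$ by a fixed smooth, permutation invariant cutoff that equals $1$ near $[-1,1]^m$ and is supported in $(-2,2)^m$. Expand the product in a $2\pi$-periodic Fourier series. Near $[-1,1]^m$ this gives
$$\Phi_i(t)=\sum_{a\in\mathbb Z^m}c_i(a)e^{\mathrm ia\cdot t},\qquad\sum_a|c_i(a)|\prod_p\langle a_p\rangle^L\le C[\Phi], \tag{12}$$
where $\langle a_p\rangle=1+|a_p|$ and the bound follows from integration by parts. With $F_{a_p}=e^{\mathrm ia_pg}$,
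$$\Gamma_{\mathbf j}\Phi=\sum_a\sum_ic_i(a)\,\nabla P_{j_i}F_{a_i}\prod_{p\ne i}P_{j_p}F_{a_p}. \tag{13}$$

Relabel the coordinates so that $j_1=\max_pj_p$. Writing $c_i=c_1+(c_i-c_1)$ in (13), we obtain
$$\begin{aligned}\Gamma_{\mathbf j}\Phi={}&\nabla\Big(\sum_ac_1(a)\prod_pP_{j_p}F_{a_p}\Big)\\&+\sum_{i\ge2}\sum_a(c_i-c_1)(a)\,P_{j_1}F_{a_1}\,\nabla P_{j_i}F_{a_i}\prod_{p\ne1,i}P_{j_p}F_{a_p}.\end{aligned} \tag{14}$$
By (3), (12) and Lemma A.1, the image under $\mathcal S$ of the first term has norm at most $C[\Phi]2^{-\beta|\mathbf j|}$.

By equivariance, $(c_i-c_1)(a)$ changes sign when $a_1$ and $a_i$ are exchanged. In the second term of (14) we may therefore replace $P_{j_1}F_{a_1}\nabla P_{j_i}F_{a_i}$ by half of
$$P_{j_1}F_{a_1}\,\nabla P_{j_i}F_{a_i}-P_{j_1}F_{a_i}\,\nabla P_{j_i}F_{a_1}. \tag{15}$$
By Lemma A.1, each product in (15) equals
$$-a_1a_iF_{a_1}F_{a_i}\,P_{j_1}g\,\nabla P_{j_i}g$$
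up to a uniform error of at most
$$C\langle a_1\rangle^L\langle a_i\rangle^L\,2^{-\beta(j_1+j_i)}\big(1+2^{j_i-j_1}\big).$$
The main terms cancel, and $j_i\le j_1$. Bounding the remaining factors by Lemma A.1 and summing with (12), we find that the second term of (14) is uniformly at most $C[\Phi]2^{-\beta|\mathbf j|}$. With (3), this proves (10).

By (10), the series in (11) converges absolutely, so we may sum it over the cubes $\{0,\dots,N\}^m$. This replaces each $P_j$ in (13) by $P_0+\dots+P_N$, an approximate identity with uniformly bounded $L^1$ norm. As $N\to\infty$, the undifferentiated factors converge uniformly and the gradients converge in $L^2$. By (12) and dominated convergence, the limit is
$$\sum_a\sum_i\mathrm ia_ic_i(a)\Big(\prod_pF_{a_p}\Big)\nabla g=(\operatorname{div}\Phi)(g,\dots,g)\nabla g .$$
Applying $\mathcal S$ proves (11). ■

Let $B=b_{\mathbf 0}$ and $g^\circ=g-\int g\,dx$. From (3), (9) and (11),
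$$\begin{aligned}\mathbb Eg_{D_l}-g^\circ={}&\sum_{|\mathbf j|\le J}\mathcal S\Gamma_{\mathbf j}(\Phi^{b_{\mathbf j}}-\Phi^B)-\sum_{|\mathbf j|>J}\mathcal S\Gamma_{\mathbf j}\Phi^B\\&-\mathcal S\big((1-\operatorname{div}\Phi^B)(g,\dots,g)\nabla g\big).\end{aligned}$$
Lemma 4.1 and (10) then yield
$$\|\mathbb Eg_{D_l}-g^\circ\|_2\le C\Big(\sum_{|\mathbf j|\le J}2^{-\beta|\mathbf j|}b_{\mathbf j}^{-\mu}+\sum_{|\mathbf j|>J}2^{-\beta|\mathbf j|}+B^{-\mu}\Big). \tag{16}$$

### 4.3. Estimate of the local variance

The assumption $d\ge2$ is used only in the following lemma.

**Lemma 4.3** *For $d\ge2$,*
$$\big(\mathbb E\|g_{D_l}\|_2^2\big)^{1/2}\le C\sum_{|\mathbf j|\le J}\Big((1+|\mathbf j|)\,2^{d|\mathbf j|}\,b_{\mathbf j}^{2-\mu}\Big)^{1/2}. \tag{17}$$

**Proof.** Write $\nu=\nu_1+\dots+\nu_m$. Then
$$\mathcal SZ_{\mathbf j,i}(x)=\sum_{\nu_1,\dots,\nu_m:\ \nu\ne0}\frac{\nu\cdot\nu_i}{|\nu|^2}\prod_p\chi_{j_p}(\nu_p)e^{2\pi\mathrm i\nu_p\cdot(x-x_p)}.$$
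Only frequencies with $|\nu_p|\le2^{j_p}$ contribute. Suppose again that $j_1$ is the largest index. Apply Parseval's identity in $x_1,\dots,x_m$, and sum over $\nu$ in place of $\nu_1$. This gives
$$\begin{aligned}\int\|\mathcal SZ_{\mathbf j,i}\|_2^2\,dx_1\cdots dx_m&\le C\,4^{j_1}\prod_{p\ge2}2^{dj_p}\sum_{0<|\nu|\le m2^{j_1}}|\nu|^{-2}\\&\le C(1+j_1)2^{d|\mathbf j|},\end{aligned}$$
since the last sum is at most $C(1+j_1)2^{(d-2)j_1}$ for $d\ge2$. Given the inputs, $U_i^{b_{\mathbf j}}(y)$ has second moment at most $Cb_{\mathbf j}^{2-\mu}$ by Lemma 4.1. Since $q\ge c_0$, Minkowski's inequality applied to (4) gives (17). ■

### 4.4. Proof of the learning rates

**Proof of Theorem 2.4.** The nodes are independent and $q\le1/c_0$, so
$$\mathbb E\|\bar f-f_\rho\|_\rho^2\le C\max_l\|\mathbb Eg_{D_l}-g^\circ\|_2^2+\frac Ck\max_l\mathbb E\|g_{D_l}\|_2^2. \tag{18}$$
This does not require the nodes to share a noise distribution. By (5),
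$$b_{\mathbf j}^{-\mu}=2^{-\gamma(J-|\mathbf j|)},\qquad b_{\mathbf j}^{2-\mu}=2^{d'(J-|\mathbf j|)}.$$
At most $(N+1)^{m-1}$ indices satisfy $|\mathbf j|=N$.

If $\alpha m<\mu_*$, then $\gamma<\beta$ and $d'>d$. The right sides of (16) and (17) are at most $C2^{-\gamma J}$ and $C2^{d'J/2}$. Hence (18) is at most
$$Ck^{-\frac{2\gamma}{2\gamma+d'}}=Ck^{-\frac{2\mu}{\mu+2}}.$$

If $\alpha m\ge\mu_*$, then $\gamma=\beta$ and $d'=d$. The two right sides are at most $CJ^m2^{-\beta J}$ and $CJ^{m+1/2}2^{dJ/2}$. Hence (18) is at most $CJ^{2m+1}k^{-2\beta/(2\beta+d)}$. Since $k=n/m$, both stated bounds follow.

Finally, let $q$ be Lipschitz. Let $\hat q$ be the histogram of $N=k^{d+1}$ unlabeled points on cubes of side $\delta=1/\lceil\sqrt k\rceil$, truncated to $[c_0,1/c_0]$. Bounding the largest squared fluctuation by the sum over cubes gives
$$\mathbb E\|\hat q-q\|_\infty^2\le C(\delta^2+\delta^{-2d}/N)\le C/k.$$
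The density enters (4) only through a scalar factor. Substituting $\hat q$ therefore changes $g_{D_l}$ by at most $C\|\hat q-q\|_\infty\|g_{D_l}\|_2$ in norm. As $\hat q$ is independent of $D_l$, the mean square of this change is bounded by a multiple of the last term in (18). ■

**Remark 4.4** *For $d=1$, replace every component of (2) by $1/m$ times the $\lceil m/2\rceil$-th smallest label, clipped to $[-b,b]$. Lemma 4.1 holds with the same proof, with $M$ the absolute value of that order statistic and $\mu=\min\{\alpha\lceil m/2\rceil,\mu_*\}$. The components are now equal, so the multipliers $\nu\cdot\nu_i/|\nu|^2$ sum to one and (17) holds in every dimension. Theorem 2.4 follows with $\alpha\lceil m/2\rceil$ in place of $\alpha m$.*

## 5. Estimates from below

### 5.1. Lower bounds for averaging rules

The mean of an averaging rule is a polynomial of degree $m$ in the noise distribution, however large $k$ is. A small bias under rare contamination therefore forces a small bias under full contamination, and this requires a large variance.

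**Proof of Theorem 2.2.** Let $f_0(x,u)=g_0(x)-g_0(u)$, and consider a rule with finite worst-case risk $\eta^2\|f_0\|_\rho^2$. Put
$$T_l=\frac{\langle A_l,f_0\rangle_\rho}{\|f_0\|_\rho^2},\qquad\bar T=\frac1k\sum_lT_l.$$
Fix $b\ge1$. For $\theta\in\{0,1\}$ and $w\in[0,1]$, let $Q_{\theta,w}$ be the law of $(X,Y)$ when $g^*=\theta g_0$ and the noise has law $(1-w)\delta_0+wN(0,b^2)$. Condition (1) holds for $w\le w_0:=c_\alpha b^{-\alpha}$, where $c_\alpha\in(0,1]$ depends only on $\alpha$. Thus
$$\mathbb E_{\theta,w}(\bar T-\theta)^2\le\eta^2\quad\text{for }w\le w_0. \tag{19}$$

We argue conditionally on $\Xi$ until the last step. The $T_l$ are then independent. By (19), for almost every $\Xi$ their sum, and hence each of them, is square integrable under $Q_{\theta,w_0}$. The same holds for every $w\in[0,1]$, because
$$Q_{\theta,w}^{\otimes m}\le\max\Big\{\frac w{w_0},\frac{1-w}{1-w_0}\Big\}^m\,Q_{\theta,w_0}^{\otimes m}, \tag{20}$$
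where we decrease $c_\alpha$ if necessary so that $w_0<1$.

The bias $e_\theta(w)=\frac1k\sum_l\mathbb E_{\theta,w}T_l-\theta$ is a polynomial of degree at most $m$ in $w$. Lagrange interpolation gives
$$|e_\theta(1)|\le(m/w_0)^m\sum_{p=0}^m|e_\theta(pw_0/m)|. \tag{21}$$

At $w=1$ the noise is Gaussian, and
$$\chi^2\big(Q_{1,1}^{\otimes m},Q_{0,1}^{\otimes m}\big)=\Big(\int e^{g_0^2/b^2}d\rho_{\mathcal X}\Big)^m-1\le Cb^{-2}.$$
The Cauchy–Schwarz inequality and (20) imply
$$|\mathbb E_{1,1}T_l-\mathbb E_{0,1}T_l|\le\frac Cb(\operatorname{Var}_{0,1}T_l)^{1/2}\le\frac C{b\,w_0^{m/2}}(\operatorname{Var}_{0,w_0}T_l)^{1/2}.$$
Average over $l$ and use $\frac1k\sum_l\operatorname{Var}T_l=k\operatorname{Var}\bar T$. We obtain
$$1\le|e_0(1)|+|e_1(1)|+\frac{C\sqrt k}{b\,w_0^{m/2}}(\operatorname{Var}_{0,w_0}\bar T)^{1/2}.$$

Now take the expectation over $\Xi$. By (19) and (21),
$$1\le C\eta\big(b^{\alpha m}+\sqrt k\,b^{\alpha m/2-1}\big).$$
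The choice $b=k^{1/(\alpha m+2)}$ gives $\eta\ge ck^{-\alpha m/(\alpha m+2)}$. ■

**Proof of Corollary 2.5.** We use the classical minimax bound (Stone, 1982): under centered Gaussian noise of fixed positive variance, every estimator of $g^*$ from $n$ pooled observations has worst-case squared $L^2$ risk at least $cn^{-2\beta/(2\beta+d)}$ over $\mathcal G_\beta$. Choose the variance so that (1) holds. From any $\bar f$, form
$$\hat g(x)=\int\bar f(x,u)\,d\rho_{\mathcal X}(u)+\frac1n\sum_{i=1}^ny_i.$$
Its squared $L^2(\rho_{\mathcal X})$ risk is at most $2\mathbb E\|\bar f-f_\rho\|_\rho^2+C/n$. Hence $\mathcal R_{m,\alpha}(n,\mathcal G_\beta)\ge cn^{-2\beta/(2\beta+d)}$ for large $n$. Theorems 2.2 and 2.4 complete the proof. ■

### 5.2. Lower bounds for semi-supervised DMEE

**Proof of Proposition 2.6.** We use
$$\ell_h'=2\psi_h,\qquad|\ell_h'|\le h,\qquad|\ell_h''|\le2,\qquad0\le t^2-\ell_h(t)\le t^4/h^2.$$
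Subtract from (6) its value at $f=0$. Pairs of unlabeled points contribute nonnegative terms. The other pairs form a fraction at most $2/\tau$ of all pairs, and each contributes at least $-h\|f\|_\infty$. So every minimizer satisfies $\lambda\|f\|_K^2\le2b\|f\|_\infty$, and lies in a ball of $\mathcal H_K$ that does not depend on $\tau$.

By the strong law of large numbers in Hilbert space, the empirical means of $W_x$ and $W_x\otimes W_x$ over the unlabeled points converge almost surely. The following limits are therefore uniform on balls of $\mathcal H_K$. Pairs of unlabeled points contribute $\|f\|_\rho^2+o(1)$. Pairs of labeled points contribute $O(h/\tau^2)=o(1)$. For a mixed pair,
$$\ell_h(f(x_i,x_p)-\tau y_i)-\ell_h(-\tau y_i)=-2\tau\psi_b(y_i)f(x_i,x_p)+O(1),$$
and the reversed pair gives the same value because $f$ is antisymmetric. The objective thus converges uniformly on balls to
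$$\|f\|_\rho^2+\lambda\|f\|_K^2-\frac4m\sum_{i=1}^m\psi_b(y_i)\int f(x_i,u)\,d\rho_{\mathcal X}(u).$$
This functional is strongly convex with minimizer (7), so the minimizers converge to (7). ■

**Proof of Theorem 2.7.** Diagonalizing (7) gives $\bar f_{b,\lambda}(x,u)=\bar g(x)-\bar g(u)$, where $\bar g$ has Fourier coefficients
$$\bar g_\nu=\frac{s_\nu}n\sum_{i=1}^n\psi_b(y_i)e^{-2\pi\mathrm i\nu\cdot x_i},\qquad s_\nu=\frac{2\hat W(\nu)}{2\hat W(\nu)+\lambda}\in[0,1],\quad\nu\ne0.$$
Let $\eta^2$ be the worst-case risk. We may assume that $\eta$ is smaller than a suitable constant, since otherwise the claim is immediate. We test three models.

First take no noise and $g^*(x)=a\cos(2\pi\nu\cdot x)$, with $a=c|\nu|^{-\beta}$ so that $g^*\in\mathcal G_\beta$. The true coefficient is $a/2$. Since $y\psi_b(y)\le y^2$, we have $\mathbb E\bar g_\nu\le s_\nu a/2$, and hence $(1-s_\nu)a\le2\eta$. It follows that $s_\nu\ge1/2$ for $0<|\nu|\le c\eta^{-1/\beta}$, so
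$$\sum_{\nu\ne0}s_\nu^2\ge c\eta^{-d/\beta}.$$

Next take the same target with $|\nu|=1$. Let the noise equal $\pm(b+1)$ with probability $w/2$ each and zero otherwise, where $w=(b+1)^{-\alpha}$. The function $\psi_b$ is odd and decreases on $[b,\infty)$, so
$$g^*(x)\,\mathbb E[\psi_b(Y)\mid X=x]\le(1-w)g^*(x)^2.$$
Thus $\mathbb E\bar g_\nu\le(1-w)a/2$ and $\eta\ge cw$. Since $\eta$ is small, $b\ge\max\{1,c\eta^{-1/\alpha}\}$.

Finally take $g^*=0$, and let the noise equal $\pm b$ with probability $b^{-\alpha}/2$ each and zero otherwise. Then $\mathbb E\psi_b(Y)=0$ and $\mathbb E\psi_b(Y)^2=e^{-2}b^{2-\alpha}$. Therefore
$$\eta^2\ge\frac{c\,b^{2-\alpha}}n\sum_{\nu\ne0}s_\nu^2\ge\frac cn\,\eta^{-(2-\alpha)/\alpha-d/\beta}.$$
Solving for $\eta^2$ proves the theorem. ■

## Appendix A. A technical lemma

**Lemma A.1** *Let $g\in\mathcal G_\beta$ with $\beta\ge1$, let $a\in\mathbb R$, and put $F_a=e^{\mathrm iag}$ and $L=\lceil\beta\rceil+1$. Then $\|F_a\|_{C^\beta}\le C\langle a\rangle^{L-1}$. For $j\ge0$ and $\phi\in C^\beta$,*
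$$\|P_j\phi\|_\infty+2^{-j}\|\nabla P_j\phi\|_\infty\le C\|\phi\|_{C^\beta}2^{-\beta j}, \tag{22}$$
*and*
$$2^j\|P_jF_a-\mathrm iaF_aP_jg\|_\infty+\|\nabla P_jF_a-\mathrm iaF_a\nabla P_jg\|_\infty\le C\langle a\rangle^L2^{-\beta j}. \tag{23}$$

**Proof.** The bound on $\|F_a\|_{C^\beta}$ follows from the chain rule. The case $j=0$ is immediate, since $P_0$ takes the mean. Let $j\ge1$, and regard functions on $\mathcal X$ as periodic functions on $\mathbb R^d$. For a Schwartz function $\kappa$ all of whose moments vanish, put
$$T_j^\kappa\phi(x)=\int\kappa(z)\phi(x-2^{-j}z)\,dz.$$
We have $P_j=T_j^{\kappa_0}$ with $\hat\kappa_0(\xi)=\chi(\xi)-\chi(2\xi)$, and $2^{-j}\partial_sP_j=T_j^{\partial_s\kappa_0}$. Subtracting the Taylor polynomial of $\phi$ at $x$ proves (22).

Let $v=\partial_sg$, and fix $x$. As a function of $u$, the difference $F_a(x-u)-F_a(x)$ is $O(\langle a\rangle^{L-1}|u|)$, and it equals a polynomial up to $O(\langle a\rangle^{L-1}|u|^\beta)$. Also, $v(x-u)$ equals a polynomial with bounded coefficients up to $O(|u|^{\beta-1})$. For $\beta=1$ we take this polynomial to be zero. The product of the two functions is therefore a polynomial up to
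$$O\big(\langle a\rangle^{L-1}|u|^\beta(1+|u|)^\beta\big).$$
Setting $u=2^{-j}z$ and integrating against $\kappa$ gives
$$\|T_j^\kappa(F_av)-F_aT_j^\kappa v\|_\infty\le C_\kappa\langle a\rangle^{L-1}2^{-\beta j}. \tag{24}$$

Since $\partial_sF_a=\mathrm iaF_a\partial_sg$, the case $\kappa=\kappa_0$ of (24) bounds the second term of (23). For the first term, write
$$P_j=2^{-j}\sum_{s=1}^dT_j^{\kappa_s}\partial_s,\qquad\hat\kappa_s(\xi)=\frac{\xi_s\,\hat\kappa_0(\xi)}{2\pi\mathrm i|\xi|^2}.$$
Each $\hat\kappa_s$ is smooth, compactly supported and zero near the origin. Applying (24) to each $\kappa_s$ completes the proof. ■
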